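# Tight Limits on Individual Rewards in Fair Restless Bandits with Equal Shares

Claude

*Autonomous unpublished manuscript*

***Abstract*—Time-average fairness in a Restless Multi-armed Bandit (RMAB) promises each agent a share of the slots, but does not control the reward that the agent earns. For independent channels that evolve on their own, a classical result shows that optimal fair scheduling leaves no agent worse off than random scheduling. We determine how far this extends to controlled arms. We consider N agents whose equal shares exhaust a budget M = Θ(N), with bounded mixing time, reward ranges within a factor Δ ≥ 2 of each other, and a long horizon. An optimal fair policy leaves at most $O(\sqrt{N\log\Delta})$ agents a constant fraction of their reward range below their random-scheduling reward. For M = N/2 and large N and Δ, we construct three-state instances in which $\Omega(\min\{N,\sqrt{N\log\Delta}\})$ agents get their full share of slots but almost none of that reward. Protecting every agent costs $\Theta(\sqrt N)$ in total reward per slot in the worst case. Hence no online algorithm has sublinear regret against the true optimum together with sublinear fairness and individual-reward shortfalls. Given the mixing time, our learner has $\tilde O(\sqrt K)$ shortfalls over K episodes, and its long-run regret per episode has the optimal order $\sqrt N$.**

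## I. Introduction

A base station or ground controller often serves many more agents than it has channels. If it only maximizes total reward, it may ignore the agents with low rewards. The usual remedy reserves a fraction of the slots for each agent. However, slots are useful only if they arrive at suitable times. A sensor that needs to recharge between transmissions gains little from a long burst of consecutive slots.

Such systems are modeled as RMABs, in which a scheduler activates M of N Markov decision processes in every slot [2]. Index policies are asymptotically optimal under suitable conditions [3]. More recent policies lose $O(\sqrt N)$ in total reward under synchronization or mixing assumptions [4], [5], and sample complexity bounds are available for them [6]. These results concern the sum of the rewards.

Constraints on the activations of each arm were studied in [7]–[10], and objectives that equalize group outcomes in [11]. Ornee, Ghosh, Swami and Shroff [1] recently proposed an online gain index policy for RMABs with minimum activation fractions. They measure regret against a Lagrangian relaxation and leave a stronger benchmark for future work. They also report that, on Markov channel models, their policy has better *individual* rewards than the other fair policies tested, including uniform random scheduling.

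This observation has a classical counterpart. For a single channel shared by independent users whose states do not depend on the schedule, Liu, Chong and Shroff [12], [13] proved that optimal time-fair scheduling gives every user at least its non-opportunistic reward. One might therefore hope to strengthen [1] in both directions: learn the true optimum, and guarantee that no agent loses to random scheduling. We show that these goals conflict, and we quantify the conflict.

Our contributions are as follows. All of them concern equal shares M/N. Upper bounds for controlled arms assume that M/N is bounded away from 0 and 1, that the arms mix within τ slots, and that the horizon is long.

- An exogenous arm in steady state never loses to random scheduling under an optimal fair policy, even if the other arms are controlled (see Theorem 1).
- For controlled arms with reward ranges within a factor Δ, an optimal fair policy substantially harms at most $O(\sqrt{N\log(2\tau\Delta)})$ agents (see Theorem 2). An $O(\sqrt N)$ bound on the total loss, of the kind proved in [4], [5], would allow $\Delta\sqrt N$ such agents.
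- The dependence on N and Δ is tight for M = N/2 and a sufficiently large constant τ (see Theorem 3). When Δ is exponential in N, a constant fraction of the agents earn almost nothing. The factor $\sqrt{\log\Delta}$ is absent when all arms are exogenous and in steady state.
- For such a constant τ, giving every agent its random-scheduling reward costs $\Theta(\sqrt N)$ per slot in the worst case, whether the dynamics are known or learned (see Theorems 4 and 5).

## II. System Model

There are N agents, or arms. Arm n has at most S states, actions $a\in\{0,1\}$, a transition kernel $P_n(\cdot|s,a)$, and a reward function $r_n(s,a)\in[0,1]$. The initial states are independent and have known distributions. Given the actions, the arms move independently. The scheduler observes all states and activates at most M arms in each of T slots. Policies may be randomized and history dependent.

Let $D_n=\max r_n-\min r_n$ be the *reward range* of agent n, and let $\beta=M/N$. We assume $\beta_0\le\beta\le1-\beta_0$ for a fixed $\beta_0>0$. The letter C denotes constants that depend only on $\beta_0$. Each result states which of the following assumptions it uses.

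**Assumption 1 (Mixing).** For all $n,s,s',a$, the total variation distance between $P_n(\cdot|s,a)$ and $P_n(\cdot|s',a)$ is at most $1-1/\tau$.

**Assumption 2 (Reward ranges).** $D_n\ge1/\Delta$ for all n.

## III. Problem Formulation: Individual Rewards under Fairness Constraints

For a policy π, the reward and the activation fraction of agent n are

$$R_n(\pi)=\frac1T\,\mathbb E_\pi\sum_{t=1}^T r_n(s_n(t),a_n(t)),\qquad \bar a_n(\pi)=\frac1T\,\mathbb E_\pi\sum_{t=1}^T a_n(t).$$

We study the problem of [1] with equal shares:

$$\mathrm{OPT}=\max_\pi\sum_nR_n(\pi)\quad\text{s.t.}\quad\sum_na_n(t)\le M\ \ \forall t,\qquad \bar a_n(\pi)\ge\beta\ \ \forall n.\tag{1}$$

A policy that is feasible for (1) is *fair*. Since $N\beta=M$, a fair policy has $\bar a_n=\beta$ and activates exactly M arms in every slot. For any policy that respects the budget, define its gap and its fairness shortfall as

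$$\Gamma(\pi)=\mathrm{OPT}-\sum_nR_n(\pi),\qquad F(\pi)=\sum_n(\beta-\bar a_n(\pi))^+.$$

### A. Two Per-Agent Benchmarks

Let $b_n$ be the reward of agent n under the uniform randomized policy, which activates a fresh uniform set of M arms in every slot. Each arm then receives i.i.d. Bernoulli(β) activations.

Let $v_n$ be the largest reward that arm n can earn on its own with activation fraction exactly β. It is the value of a single-arm linear program. Any joint policy can be simulated on a single arm, so

$$b_n\le v_n,\qquad 0\le v_n-R_n(\pi)\le D_n\quad\text{for every fair }\pi.\tag{2}$$

The relaxation in [1] imposes the budget only on average, and its value here is $\sum_nv_n$. It therefore gives every agent at least $b_n$. The question is how much of this survives the hard budget.

**Definition 1. Harm.** A policy π *η-harms* agent n if $R_n(\pi)\le b_n-\eta D_n$.

### B. Exogenous and Controlled Arms

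Call an arm *exogenous* if its kernel does not depend on the action and it starts from a stationary distribution.

**Theorem 1.** *Let $\pi^*$ be optimal for (1).*

*(i) If arm n is exogenous, then $R_n(\pi^*)\ge b_n$, whatever the other arms are.*

*(ii) If all arms are exogenous and all $D_n>0$, then $\sum_n(v_n-R_n(\pi^*))/D_n\le2\sqrt N$.*

*Proof.* See Appendix A. □

Part (i) extends the guarantee of [12], [13]. It already fails for two controlled arms.

**Example 1.** Let N = 2 and M = 1. The state of each arm is its previous action, which is initially passive. Agent 1 earns 1 when it is active after an active slot. Agent 2 earns 1/2 when it is active after a passive slot.

Let $\nu_n$ count the maximal runs of activations of agent n. Under a fair policy, $\nu_1\ge\nu_2-1$. The expected total reward over the horizon is then

$$T/2-\mathbb E\nu_1+\mathbb E\nu_2/2\le T/2+1-\mathbb E\nu_2/2.$$

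Giving the whole horizon to a random agent earns $T/2-1/4$. Hence every optimal policy has $\mathbb E\nu_2\le5/2$ and $R_2\le5/(4T)$, whereas $b_2\ge1/8$.

## IV. Individual Rewards under an Optimal Policy

We first construct a fair policy that concentrates its losses on a chosen set of agents (Sec. IV-A). Comparison with this policy bounds the harm done by an optimal one (Sec. IV-B). We then give a matching example (Sec. IV-C).

### A. The Reserve Policy

Fix a group A of j arms and a *reserve* $I\subset A$ of m arms. The other arms of A are *trackers*. Each tracker follows a virtual copy of itself, and the reserve absorbs the fluctuations in the trackers' demand. Virtual copies are due to Hong et al. [4]. The size of the reserve follows the square-root safety rule of queueing theory [14].

The virtual copy $(\hat s_n(t),\hat a_n(t))$ is built from two independent T-slot runs of a single-arm policy that attains $v_n$. We concatenate the runs and keep the T slots that follow a uniform shift in $\{0,\dots,T-1\}$. Then $\Pr(\hat a_n(t)=1)=\beta$ for every t, and the expected average virtual reward is $v_n$.

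*Unbiased rounding* means random rounding to an adjacent integer that preserves the mean.

**Algorithm 1** Reserve Policy (one slot)

1. Let $M_t$ be an unbiased rounding of βj. Activate $M-M_t$ uniformly chosen arms outside A.
2. Compute the leftover capacity $Z_t=M_t-\sum_{n\in A\setminus I}\hat a_n(t)$.
3. Clip $Z_t$ to an interval $[z_0,z_1]\subset[0,m]$, chosen so that the clipped value has mean βm. Let $Z_t'$ be an unbiased rounding of that value.
4. Activate $Z_t'$ uniformly chosen reserve arms.
5. Give the trackers their virtual actions. Reverse $|Z_t-Z_t'|$ of these, chosen uniformly among those of the required kind, so that $M_t-Z_t'$ trackers are active.
6. Advance the virtual copies. If a tracker took its virtual action and its copy does not begin a new run, couple the real and virtual transitions maximally. Otherwise, advance the copy independently.

**Lemma 1.** *Under Assumption 1, if $1\le m\le\beta_0j$, the interval $[z_0,z_1]$ can be chosen so that Algorithm 1 is well defined and fair. Each arm outside A receives i.i.d. Bernoulli(β) activations and earns $b_n$. Each tracker satisfies*

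$$v_n-R_n\le D_n\Big(\frac{12\tau}{\sqrt j}\,e^{-2\beta_0^2m^2/j}+\frac{2\tau}{T}\Big).\tag{3}$$

*Proof.* See Appendix B. □

### B. Upper Bound on the Number of Harmed Agents

**Theorem 2.** *Under Assumptions 1 and 2, if $T\ge\tau\Delta\sqrt N$, then every optimal policy $\pi^*$ for (1) satisfies*

$$\sum_n\frac{v_n-R_n(\pi^*)}{D_n}\le C\sqrt{N\log(2\tau\Delta)}.\tag{4}$$

*In particular, it η-harms at most $C\eta^{-1}\sqrt{N\log(2\tau\Delta)}$ agents.*

*Proof.* Let $m=\lceil\beta_0^{-1}\sqrt{N\log(2\tau\Delta)}\rceil$. If $m>\beta_0N$, then (4) follows from (2).

Otherwise, apply Lemma 1 with A equal to the set of all arms. Let I consist of the m arms with the smallest ranges, and let $D^*$ be the largest range in I. Since $\pi^*$ earns at least as much in total as Algorithm 1,

$$\sum_n(v_n-R_n(\pi^*))\le mD^*+\frac{12\tau\sqrt N}{(2\tau\Delta)^2}+\frac{2\tau N}{T}\le mD^*+\frac{5\sqrt N}{\Delta}.$$

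All summands are nonnegative, and $D_n\ge D^*\ge1/\Delta$ outside I. Thus the arms outside I contribute at most $m+5\sqrt N$ to (4). The arms in I contribute at most m. The last claim follows from (2). □

### C. A Matching Lower Bound

The factor $\sqrt{\log\Delta}$ may look like an artifact. A reserve of order $\sqrt N$ already absorbs typical fluctuations, and a larger reserve is needed only in rare slots. The next theorem shows that an optimal policy can nevertheless disrupt the larger reserve almost all the time.

**Theorem 3.** *For every $\eta\in(0,1/8]$ there are constants $\tau_0,\Delta_0,N_0,c>0$ with the following property. For all $\Delta\ge\Delta_0$, even $N\ge N_0$, and $T\ge\Delta$, there is an instance with M = N/2 such that:*

*(i) Every arm has at most three states and earns zero when passive. Assumptions 1 and 2 hold with $\tau=\tau_0$.*

*(ii) There are $m\ge c\min\{N,\sqrt{N\log\Delta}\}$ agents with $D_n=1/\Delta$ and $b_n=D_n/4$.*

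*(iii) Every policy with $\Gamma(\pi)+3F(\pi)\le m/\Delta$, and hence every optimal policy, gives $R_n(\pi)\le\eta D_n$ to at least half of these agents.*

*Proof.* We describe the instance here and analyze it in Appendix C. Each agent has a current *rate*, which it earns when active. Let $\delta=1/\Delta$, and let ε and κ be small.

- There are $J=N-2m$ *channel agents*. The rate is 0 or 1, starts uniform, and is resampled uniformly with probability ε in each slot.
- There are m *flexible agents*, which start at rate 1/2. After a passive slot, the rate is 1 with probability κ. After an active slot, it is 0 with probability κ. Otherwise it is 1/2.
- There are m *weak agents*. The rate is δ after a passive slot and 0 after an active slot. The initial rate is uniform on $\{0,\delta\}$. These are the agents in (ii). □

The mechanism is as follows. When more than half of the channels are good, there is a small risk that the next slot has more than M agents at rate 1. Activating the flexible agents now lowers this risk slightly. When fewer than half are good, the opposite action helps.

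The benefit per flexible agent is only $e^{-O(m^2/N)}$, but this exceeds δ. Each flexible agent has so little influence that the scheduler moves all m of them together. The weak agents receive the remaining slots, which come in long bursts, and they can use only the first slot of each burst.

**Corollary 1.** *Let M = N/2, and fix a sufficiently large τ. For all sufficiently large Δ and even N, and all $T\ge\tau\Delta\sqrt N$, the largest number of agents that an optimal fair policy (1/8)-harms under Assumptions 1 and 2 is*

$$\Theta\big(\min\{N,\sqrt{N\log\Delta}\}\big).$$

*Proof.* Combine Theorems 2 and 3 with η = 1/8. □

**Remark 1.** The channel agents are two-state Markov channels, as in the satellite experiment of [1]. If all agents were of this kind, Theorem 1 would rule out both the harm and the dependence on Δ. The constants in Theorem 3 are not optimized, and $\Delta_0$ is very large.

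## V. Protecting Every Agent

### A. Known Dynamics

**Theorem 4.** *(i) Under Assumption 1, if $T\ge\tau\sqrt N$, there is a fair policy with $R_n\ge b_n$ for every n and*

$$\sum_n(v_n-R_n)\le C\sqrt{N\log(2\tau)}.$$

*(ii) There are absolute constants $\tau_0,c>0$ such that, for all sufficiently large T and even N, some instance with M = N/2 and $\tau=\tau_0$ has the following property. Every fair policy with $R_n\ge b_n$ for all n has $\Gamma\ge c\sqrt N$.*

*Proof.* For a group A of size j, let $m=\lceil\beta_0^{-1}\sqrt{j\log(2\tau)}\rceil$. If $m\le\beta_0j$, run Algorithm 1 with a uniformly random reserve of size m. By Lemma 1, each arm of A loses at most $m/j+3/\sqrt j+2\tau/T$ relative to $v_n$. If $m>\beta_0j$ or A is empty, use the uniform randomized policy.

For a suitable C, in either case the arms outside A earn $b_n$, and each arm of A earns at least $v_n-\ell(j)$, where

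$$\ell(j)=C\sqrt{\log(2\tau)/j}+2\tau/T.$$

Call this policy $\pi_A$.

Sort the surpluses $\sigma_n=v_n-b_n$ as $\sigma_{(1)}\ge\dots\ge\sigma_{(N)}$. Select the group by the following rule:

$$A=\text{the top }j^*\text{ arms},\qquad j^*=\max\big(\{0\}\cup\{j:\sigma_{(j)}\ge\ell(j)\}\big).\tag{5}$$

Each arm of A has $\sigma_n\ge\ell(j^*)$, so it earns at least $b_n$. The arm of rank $j>j^*$ earns $b_n$ and loses $\sigma_{(j)}<\ell(j)$. Since ℓ is decreasing, the total loss is at most

$$\Lambda:=\sum_{j=1}^N\ell(j)\le C\sqrt{N\log(2\tau)}.$$

This proves (i). For (ii), apply Theorem 3 with η = 1/8 and $\Delta=\Delta_0$. □

The policy in (i) is computed from N single-arm linear programs.

### B. Online Learning

Now suppose that the kernels and rewards are unknown. The scheduler plays K episodes of T slots and observes the rewards it collects. Let $R_n^k$ and $\bar a_n^k$ be the expected average reward and activation fraction of arm n in episode k.

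**Definition 2. Regret and shortfalls.** The regret, fairness shortfall, and individual shortfall are

$$\mathrm{Reg}(K)=K\,\mathrm{OPT}-\sum_{k,n}R_n^k,\qquad F(K)=\sum_n\Big(K\beta-\sum_k\bar a_n^k\Big)^+,$$

$$\mathrm{Ind}(K)=\max_n\Big(Kb_n-\sum_kR_n^k\Big)^+.$$

Our learner combines rule (5) with optimism [15]. Let $L=\log(2NSKT)$, and let $C_2$ be a large absolute constant. Before an episode, let $B_n(s,a)$ count the visits of arm n to $(s,a)$. Let $K_n$ count the episodes in which arm n was outside the group. Define

$$\rho_n(s,a)=\min\Big\{1,\sqrt{C_2SL/\max(1,B_n(s,a))}\Big\}.$$

**Algorithm 2** Online Reserve Policy (one episode)

1. Set $\tilde r_n=r_n$ on visited pairs and $\tilde r_n=1$ elsewhere.
2. For each arm, consider the kernels that satisfy Assumption 1 and lie within total variation distance $\rho_n(s,a)$ of the empirical kernel at every visited pair. Choose the one, $\tilde P_n$, with the largest stand-alone value $\tilde v_n$ under $\tilde r_n$. If there is none, use any kernel that satisfies Assumption 1.
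3. Let $\bar b_n$ be the mean reward per slot in the $K_n$ episodes outside the group (zero if $K_n=0$), plus $\sqrt{C_2L/\max(1,K_n)}$.
4. Select A by (5) with $\sigma_n=\tilde v_n-\bar b_n$.
5. Run the policy $\pi_A$ built for the model $(\tilde P,\tilde r)$.

**Theorem 5.** *(i) Suppose that Assumption 1 holds with a known τ, and $T\ge\tau\sqrt N$. With $\mathcal E=NS\sqrt{KTL}$, Algorithm 2 satisfies*

$$\mathrm{Ind}(K)\le C\mathcal E,\qquad F(K)\le CN\mathcal E,\qquad \mathrm{Reg}(K)\le CK\sqrt{N\log(2\tau)}+CN\mathcal E.$$

*(ii) There is an absolute constant c > 0 such that, on the instances of Theorem 4(ii), every online algorithm and every K satisfy*

$$\mathrm{Reg}(K)+3F(K)\ge cK\sqrt N\qquad\text{or}\qquad\mathrm{Ind}(K)\ge cK.$$

*Proof.* See Appendix D. □

Thus, for a sufficiently large constant τ, the best worst-case regret per episode among learners with sublinear shortfalls has order $\sqrt N$. Step 2 of Algorithm 2 separates across arms, but we do not claim that each per-arm problem can be solved in polynomial time.

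## VI. Conclusion

We studied what an equal share of slots guarantees to an individual agent in a restless bandit. An exogenous agent never loses to random scheduling. For controlled arms with bounded mixing time, a long horizon and M = N/2, an optimal fair policy can harm $\Theta(\min\{N,\sqrt{N\log\Delta}\})$ agents, and preventing all harm costs $\Theta(\sqrt N)$ per slot in the worst case. The benchmark of [1] therefore cannot be replaced by the true optimum while every agent keeps its random-scheduling reward. Tight bounds for unequal shares and for M = o(N) remain open.

## Appendix A
## Proof of Theorem 1

*Part (i).* Let π′ run $\pi^*$ with the state of arm n replaced by that of an independent simulated copy. The joint law of all actions and all other arms is unchanged. Hence π′ is fair, and the other agents keep their rewards. Optimality gives $R_n(\pi^*)\ge R_n(\pi')$.

Under π′, the real state of arm n is stationary and independent of its actions. Therefore

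$$R_n(\pi')=\beta\,\mathbb E\,r_n(s,1)+(1-\beta)\,\mathbb E\,r_n(s,0)=b_n.$$

*Part (ii).* Let $g_n=r_n(s_n,1)-r_n(s_n,0)$, so that $|g_n|\le D_n$. Problem (1) is a finite linear program over mixtures of deterministic policies. By duality, there are multipliers $\lambda_n$ for which $\pi^*$ maximizes the Lagrangian subject to the hard budget. The states do not depend on the actions, so $\pi^*$ almost surely activates M arms with the largest indices $g_n+\lambda_n$.

Choose θ with $\mathbb EQ_>\le M\le\mathbb EQ_\ge$, where $Q_>$ and $Q_\ge$ count the indices that are greater than θ and at least θ. Let $a_n'$ equal 1 if the index exceeds θ, 0 if it is below θ, and $a_n$ otherwise.

In each slot, a and a′ differ in at most $(Q_>-M)^++(M-Q_\ge)^+$ arms. Each count has variance at most N/4, so this number has mean at most $\sqrt N$.

Let $\theta_n$ be $\theta-\lambda_n$ clipped to $[-D_n,D_n]$. Then $a_n'$ maximizes $(g_n-\theta_n)a$ over $a\in\{0,1\}$. The stand-alone optimum and $\pi^*$ both have activation fraction β. With expectations averaged over the slots, we obtain

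$$v_n-R_n(\pi^*)\le\mathbb E[(g_n-\theta_n)(a_n'-a_n)]\le2D_n\Pr(a_n'\ne a_n).$$

Dividing by $D_n$ and summing over n completes the proof. □

## Appendix B
## Proof of Lemma 1

In step 6, the scheduler samples the next virtual state from the coupling, conditional on the observed real state. Given the past, the next virtual states are independent across arms and have their prescribed laws. Thus the overrides do not affect the law of the virtual copies.

In each slot, the virtual actions are therefore i.i.d. Bernoulli(β) and independent of $M_t$. The law of $Z_t$ does not depend on t, and $\mathbb EZ_t=\beta m$. Hoeffding's inequality gives

$$\Pr(|Z_t-\beta m|\ge y)\le2e^{-2y^2/j}.$$

*Choice of the interval.* Start from $[0,m]$. If the clipped mean exceeds βm, lower the upper endpoint until equality holds. If it is below βm, raise the lower endpoint. Continuity ensures that equality is reached, and one endpoint remains unchanged.

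Equality of the means gives $\mathbb E(Z_t-z_1)^+=\mathbb E(z_0-Z_t)^+$. The unchanged endpoint is at distance at least $\beta_0m$ from βm. Since $Z_t$ is an integer, rounding does not change the expected absolute correction. Hence

$$\mathbb E|Z_t-Z_t'|\le2\int_{\beta_0m}^\infty2e^{-2y^2/j}\,dy\le3\sqrt j\,e^{-2\beta_0^2m^2/j}.$$

*Feasibility and fairness.* The condition $m\le\beta_0j$ implies $m\le M_t\le j-m$. Thus $0\le M_t-Z_t'\le j-m$, and step 5 is feasible. Step 1 is feasible because $M-M_t$ is a rounding of $\beta(N-j)$. That step gives each outside arm i.i.d. Bernoulli(β) activations.

Each reserve arm is active with probability $\mathbb EZ_t'/m=\beta$. Within a slot, the virtual actions of the trackers are exchangeable and the override rule is symmetric. Each tracker is therefore active with probability $(\beta j-\beta m)/(j-m)=\beta$. It is overridden with probability

$$e_0=\frac{\mathbb E|Z_t-Z_t'|}{j-m}\le\frac{6}{\sqrt j}\,e^{-2\beta_0^2m^2/j}.$$

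*Reward.* Let $q_t=\Pr(s_n(t)\ne\hat s_n(t))$. Under equal actions, equal states remain equal, and unequal states meet with probability at least $1/\tau$. Therefore

$$q_{t+1}\le(1-1/\tau)q_t+e_0+\Pr(\text{the copy begins a new run at }t+1).$$

There is at most one new run, and $q_1\le1$. Summation yields $\sum_tq_t\le\tau(2+Te_0)$.

The real and virtual rewards differ by at most $D_n$, and only when the states or actions differ. Thus

$$v_n-R_n\le D_n\big(2\tau/T+(\tau+1)e_0\big),$$

which implies (3). □

## Appendix C
## Proof of Theorem 3

Set $\varepsilon=(\eta/40)^3$ and $\tau_0=1/\varepsilon$. Assumption 1 holds for the channel agents with this $\tau_0$. For the other agents, the next state depends only on the action. The ranges are 1 and δ. A weak agent has $b_n=\delta/4$. It remains to choose the parameters and prove (iii).

We take J large in terms of ε, and assume

$$4\sqrt J\le m\le\varepsilon J/16.\tag{6}$$

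Define

$$x_0=\lceil\varepsilon\sqrt J\rceil,\qquad p=(\varepsilon J)^{-1/2},\qquad\omega=\frac\varepsilon3e^{-32m^2/(\varepsilon J)},\qquad\kappa=\frac{\varepsilon\omega}{2+pm}.$$

Since $m^2/J\ge16$, we have $\varepsilon\kappa\omega\ge e^{-C_\varepsilon m^2/J}$ for a constant $C_\varepsilon$.

Choose $m=\lfloor c'\min\{N,\sqrt{N\log\Delta}\}\rfloor$ with $c'$ small in terms of ε. For large $N_0$ and $\Delta_0$, condition (6) holds, and

$$\delta\le\varepsilon\kappa\omega,\qquad T\ge\Delta\ge1/(\varepsilon\omega).\tag{7}$$

Let $X_t$ be the number of channel agents at rate 1, minus J/2. This process does not depend on the policy. Define

$$f(x)=\Pr(X_{t+1}\ge m\mid X_t=x),\qquad w(x)=f(x)-f(-x).$$

**Lemma 2.** *Given $X_t$, every atom of $X_{t+1}$ has probability at most p. The function w is odd and nondecreasing, $|w|\le1$, and $w(x_0)\ge\omega$.*

*Proof.* Given that k specified channels are resampled, $X_{t+1}$ is a shifted Binomial(k, 1/2). Its atoms are at most $(k+1)^{-1/2}$. Since $\mathbb E(k+1)^{-1}\le1/(\varepsilon J)$, Jensen's inequality proves the first claim.

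Changing one channel from rate 0 to rate 1 gives

$$f(x+1)-f(x)=(1-\varepsilon)\Pr(Y=J/2+m-1),$$

where Y counts the other $J-1$ channels that have rate 1 in the next slot. Thus f and w are nondecreasing.

Suppose that $|x|\le x_0$, and condition on the resampled set among these $J-1$ channels. By Chebyshev's inequality, with probability at least 1/2 both of the following hold: the set has size $k\ge\varepsilon J/2$, and the conditional mean of Y is within $3\sqrt J$ of J/2. By (6), the target value is then within $2m\le k/4$ of that mean.

For $0<i<k$, we use

$$2^{-k}\binom ki\ge(2k)^{-1/2}e^{-4(i-k/2)^2/k}.$$

This follows from $\binom ki\ge2^{kh_2(i/k)}/\sqrt{2k}$ [16, Lemma 17.5.1] and the bound $h_2(q)\ge4q(1-q)$ on the binary entropy. Consequently,

$$f(x+1)-f(x)\ge\tfrac14(2J)^{-1/2}e^{-32m^2/(\varepsilon J)}.$$

Summing the $2x_0$ increments from $-x_0$ to $x_0$ gives $w(x_0)\ge\omega$. □

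*Step 1: Reward in terms of mismatches.* Call the channel and flexible agents *strong*. A *mismatch* is a strong agent that is passive at rate 1 or active at rate 0. We use the following counts in slot t:

- $W_t$ is the number of mismatches.
- $h_t$ and $z_t$ are the numbers of active flexible and active weak agents.
- $u_t^+$ and $u_t^-$ are the numbers of flexible agents at rates 1 and 0, and $u_t=u_t^++u_t^-$.

Note that $\mathbb Eu_t\le\kappa m$. Write $\bar W=T^{-1}\sum_t\mathbb EW_t$.

In slot t, the strong agents earn

$$\tfrac12\Big(\sum_{n\text{ strong}}a_n(t)+J/2+X_t+u_t^+-W_t\Big).$$

Moreover, $\mathbb EX_t=0$, $u_1^+=0$, and $\mathbb Eu_{t+1}^+=\kappa\,\mathbb E(m-h_t)$.

The budget implies $|\sum_{n\in U}(\bar a_n-1/2)|\le F(\pi)$ for every set U of agents. Let $R_{\rm weak}\in[0,\delta m]$ be the total reward of the weak agents. For a policy-independent constant $C_0$, we obtain

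$$-F(\pi)-\frac{\kappa m}{2T}\le\sum_nR_n(\pi)-\Big(C_0-\frac{\bar W}2+R_{\rm weak}\Big)\le F(\pi).\tag{8}$$

*Step 2: Unavoidable mismatches.* Call an action *full* if it activates exactly M arms. Since $M=N-M=J/2+m$, a full action satisfies

$$W_t\ge G_t:=(X_t+u_t^+-m)^++(-X_t+u_t^--m)^+.$$

Given the history through the action in slot t, the variables $u_{t+1}^+$ and $u_{t+1}^-$ are Binomial$(m-h_t,\kappa)$ and Binomial$(h_t,\kappa)$. They are independent of $X_{t+1}$.

For integers X and $u\ge0$,

$$(X+u-m)^+=(X-m)^++\sum_{i=0}^{u-1}\mathbf 1(X\ge m-i).$$

By Lemma 2, the conditional probability of $X_{t+1}\ge m-i$ lies between $f(X_t)$ and $f(X_t)+ip$. By symmetry, the same holds for $-X_{t+1}$ with $f(-X_t)$. Each binomial variable u above has $\mathbb E[u(u-1)]\le\kappa^2m^2$. Hence, for a fixed function g,

$$\mathbb E_tG_{t+1}=g(X_t)-\kappa w(X_t)h_t+\xi_t,\qquad0\le\xi_t\le p\kappa^2m^2.\tag{9}$$

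Here $\mathbb E_t$ denotes expectation given that history.

Let $\phi(x)$ be $m-x$ clipped to $[0,2m]$. It is the number of activations left for the other agents when channel mismatches are minimized. Define

$$h^*(x)=\begin{cases}\phi(x),&x\ge0,\\ \phi(x)-m,&x<0,\end{cases}\qquad y_t=\begin{cases}z_t,&X_t\ge0,\\ m-z_t,&X_t<0,\end{cases}$$

and the policy-independent quantity

$$\Psi=\mathbb EG_1+\sum_{t<T}\mathbb E\big[g(X_t)-\kappa w(X_t)h^*(X_t)\big].$$

*Step 3: A fair reference policy.* Let $\pi^\circ$ activate the first M agents in a priority order. When $X_t>0$, the order is

> channel at rate 1, flexible at rate 1, flexible at rate 1/2, weak, flexible at rate 0, channel at rate 0.

When $X_t<0$, the third and fourth classes are exchanged. When $X_t=0$, a fair coin selects one of the two orders. Each class is ordered uniformly at random.

Now exchange active with passive, and exchange rate 0 with rate 1 for all strong agents. This preserves their dynamics and initial law, and it changes the sign of $X_t$. It also turns each priority order into the reverse of the other. Since M = N/2, it maps $\pi^\circ$ to itself. Every agent is therefore active with probability 1/2 in every slot, so $\pi^\circ$ is fair.

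Under $\pi^\circ$ we have $W_t=G_t$. When $X_t\ne0$, the order also gives $|h_t-h^*(X_t)|\le u_t$. Since $w(0)=0$, equation (9) yields

$$\bar W(\pi^\circ)\le\Psi/T+\kappa^2m+p\kappa^2m^2.\tag{10}$$

*Step 4: An arbitrary policy.* First consider a full action. Let $d_t\ge0$ be its number of channel mismatches minus $(|X_t|-m)^+$.

Since $G_t\le(|X_t|-m)^++u_t$, we have

$$W_t-G_t\ge\max\{0,d_t-u_t\}\ge\kappa(d_t-u_t).\tag{11}$$

Counting activations shows that $|h_t+z_t-\phi(X_t)|\le d_t$. For $X_t>0$, this gives $h^*(X_t)-h_t\ge y_t-d_t$. For $X_t<0$, it gives $h_t-h^*(X_t)\ge y_t-d_t$. Using $|w|\le1$, in all cases

$$d_t+w(X_t)\big(h^*(X_t)-h_t\big)\ge|w(X_t)|\,y_t.\tag{12}$$

If an action leaves $i_t$ activations unused, complete it arbitrarily to a full action. This changes each of $W_t,h_t,y_t$ by at most $i_t$. Combining (9), (11) and (12), every action therefore satisfies

$$W_t-G_t+\mathbb E_tG_{t+1}\ge g(X_t)-\kappa w(X_t)h^*(X_t)+\kappa|w(X_t)|y_t-\kappa u_t-3i_t.$$

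Sum over $t<T$, and add $W_T-G_T\ge-i_T$. Since $T^{-1}\sum_t\mathbb Ei_t\le F(\pi)$,

$$\bar W(\pi)\ge\frac\Psi T+\frac\kappa T\sum_{t<T}\mathbb E\big[|w(X_t)|y_t\big]-\kappa^2m-3F(\pi).\tag{13}$$

Because $\pi^\circ$ is fair, its reward is at most OPT. Applying (8) to both policies gives

$$\bar W(\pi)-\bar W(\pi^\circ)\le2\Gamma(\pi)+2F(\pi)+2\delta m+\kappa m/T.$$

Suppose that $\Gamma(\pi)+3F(\pi)\le\delta m$. Together with (7), (10) and (13), this implies

$$\frac\kappa T\sum_{t<T}\mathbb E\big[|w(X_t)|y_t\big]\le4\delta m+\frac{\kappa m}T+\kappa^2m(2+pm)\le6\varepsilon\kappa\omega m.$$

By Lemma 2,

$$\frac1T\sum_{t<T}\mathbb E\big[y_t\mathbf 1(|X_t|\ge x_0)\big]\le6\varepsilon m.\tag{14}$$

*Step 5: Rewards of the weak agents.* For $t\ge2$, the number of weak agents that earn a reward is at most $\min\{z_t,m-z_{t-1}\}$. This is at most

$$y_t\mathbf 1(X_t\ge x_0)+y_{t-1}\mathbf 1(X_{t-1}\le-x_0)+m\mathbf 1(X_t<x_0,\ X_{t-1}>-x_0).$$

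Let $\zeta=\varepsilon^{1/3}\sqrt J$, which is at least $x_0$ for large J. The last event implies $|X_{t-1}|<2\zeta$ or $|X_t-X_{t-1}|\ge\zeta$.

The first of these has probability at most $(4\zeta+1)/\sqrt J\le5\varepsilon^{1/3}$. The increment $X_t-X_{t-1}$ has mean zero and variance $\varepsilon J/2$. Hence the second has probability at most $\varepsilon^{1/3}$.

Apply (14) to the slots $2\le t<T$, and bound the first and last slots trivially. Since $1/T\le\varepsilon$,

$$R_{\rm weak}\le\delta m\,(12\varepsilon+2\varepsilon+6\varepsilon^{1/3})\le20\varepsilon^{1/3}\delta m=\eta\delta m/2.$$

By Markov's inequality, at least half of the weak agents earn at most ηδ. □

## Appendix D
## Proof of Theorem 5

*Part (i).* If $K<T$, then $\mathcal E\ge K$ and the bounds are trivial. Assume $K\ge T$.

For B independent samples from a distribution on S points, the $L_1$ error of the empirical distribution exceeds α with probability at most $2^Se^{-B\alpha^2/2}$ [17]. Also, in each episode outside the group, the average reward of arm n lies in $[0,1]$ and has conditional mean $b_n$.

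Apply the first bound to the transitions and the Azuma–Hoeffding inequality to these rewards. Take a union bound over all sample sizes. For large $C_2$, with probability at least $1-1/(NK)$, in every episode the true kernels are candidates in step 2 and

$$0\le\bar b_n-b_n\le2\sqrt{C_2L/\max(1,K_n)}.\tag{15}$$

Episodes that begin with one of these conditions violated contribute O(1) to each bound. In all other episodes, $\tilde v_n\ge v_n$.

Condition on the history before such an episode k. In this paragraph and the next, $R_n^k$ and $\bar a_n^k$ denote conditional expectations. Under the true model, define

$$e_k=\mathbb E\sum_{t,n}\rho_n(s_n(t),a_n(t)).$$

Couple the executions of $\pi_A$ under P and $\tilde P$ until their first disagreement. If a real transition is impossible under $\tilde P$, the virtual state can be updated arbitrarily. The disagreement probability is at most $2e_k$. Moreover, $0\le\tilde r_n-r_n\le\rho_n$.

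The policy is fair in the optimistic model, so $\bar a_n^k\ge\beta-2e_k$ for every n. For $n\in A$, rule (5) gives

$$R_n^k\ge\tilde v_n-\ell(j^*)-3e_k\ge\max\{b_n,\ v_n-\ell(j^*)\}-3e_k.$$

An arm outside A earns exactly $b_n$. If its rank is j, then

$$v_n-b_n\le\sigma_n+(\bar b_n-b_n)\le\ell(j)+(\bar b_n-b_n).$$

Since $\mathrm{OPT}\le\sum_nv_n$, the regret in this episode is at most

$$\Lambda+3Ne_k+\sum_{n\notin A}(\bar b_n-b_n).$$

It remains to sum these errors. For each arm and each pair $(s,a)$, at most 2T visits occur in episodes that start with $B_n(s,a)<T$. At every later visit, $B_n(s,a)$ is at least half the running count. Summing inverse square roots and applying the Cauchy–Schwarz inequality gives

$$\sum_k\mathbb Ee_k\le CNS\big(T+\sqrt{KTL}\big)\le C\mathcal E.$$

By (15), the terms $\bar b_n-b_n$ for arms outside the group sum to at most $CN\sqrt{KL}$. The three bounds follow.

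*Part (ii).* Fix the instance of Theorem 3 with η = 1/8 and $\Delta=\Delta_0$. Choose an episode uniformly at random, simulate the learner up to that episode, and then follow its policy. This defines a randomized T-slot policy π with

$$\Gamma(\pi)=\mathrm{Reg}(K)/K,\qquad F(\pi)=F(K)/K,\qquad R_n(\pi)=\frac1K\sum_kR_n^k.$$

If $\mathrm{Reg}(K)+3F(K)>Km/\Delta_0$, the first alternative holds, since $m=\Omega(\sqrt N)$. Otherwise, Theorem 3 gives a weak agent with $R_n(\pi)\le b_n-1/(8\Delta_0)$. Then $\mathrm{Ind}(K)\ge K/(8\Delta_0)$, which is the second alternative. □
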